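# Square-Root Lower Bounds for Distributed CT Reconstruction using Stable Linear Consensus Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent consensus equilibrium (MACE) distributes CT reconstruction by assigning a subset of the views to each of $N$ nodes. With exact local solves, it converges whatever system matrices the nodes hold. We show that a guarantee of this kind costs a factor of $\sqrt N$ in the number of rounds. Our main bounds concern least-squares reconstruction by *linear schemes*. In these, nodes evaluate Euclidean proximal maps, or gradients filtered by functions of their local Hessians, and the replies are combined with arbitrary coefficients fixed in advance.

First, take any scanner with $n$ pixels and $m$ evenly divided measurements, where $n$ and $m/N$ are large compared with $\log N$. A scheme that amplifies the error by at most $B$ on all noise-free problems needs order $\sqrt{Nn/m}/B$ rounds to halve the error on a random image. The underlying inequality is attained exactly, for every $B$, on the finite Radon transform.

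Second, among schemes that converge on every well-posed problem, the best worst-case convergence factor at condition number $\kappa\ge2$ is $\exp(-(\gamma(\kappa)+o(1))/\sqrt N)$ as $N\to\infty$ with $n\ge N$. Here $\gamma(\kappa)\sim2/\sqrt\kappa$ is an elliptic integral. MACE attains this exponent up to a factor $\sqrt2+o(1)$ as $N,\kappa\to\infty$.

We also bound the number of image features that MACE can resolve in $k$ rounds from a fixed start, with any firmly non-expansive denoiser.

## I. INTRODUCTION

Distributed iterative reconstruction can be organized in two ways. Nodes may return gradients, which are summed and scaled using a bound on the norm of the full system matrix. Alternatively, nodes may return local reconstructions, which are merged by a consensus rule. The MACE algorithm of Sridhar, Wang, Buzzard and Bouman [1], built on [2], is of the second kind. It needs no norm bound, since its exact form converges for all convex local costs that admit an equilibrium.

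The speedup of MACE is linear in the number of nodes $N$ only if its iteration count does not grow with $N$. In the experiments of [1], the count grew with $N$ for a conventional prior. It stayed nearly constant up to $N=16$ for a plug-and-play (PnP) prior, and the authors conjectured that stronger regularization is the reason. This leaves open whether a better partition of the views, better parameters, momentum, or a different consensus rule could remove the growth.

Earlier theory falls into two groups. The first studies splitting methods. It includes sharp rates for ADMM and Douglas–Rachford splitting [3], [4], lower bounds on the memory of resolvent splittings [5], [6], and the numerical design of such splittings [7]. To our knowledge, it contains no lower bound on rounds, in terms of $N$ and the condition number $\kappa$ of the full problem, that covers all consensus rules.

The second group proves oracle lower bounds for distributed and finite-sum optimization [8]–[11]. At fixed $\kappa$, with all nodes active, no bound of that type can make the number of rounds grow with $N$. The reason is that Chebyshev iteration on the summed gradient needs only $O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Projection methods can likewise be accelerated by tuning them to the global spectrum [12].

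In this paper, we show that the growth with $N$ follows from the convergence guarantee itself. We prove three kinds of results.

1. **Every scanner.** Theorem II.1 bounds the rounds of any linear scheme on noise-free data in terms of its worst-case error amplification. It holds for every geometry, weighting and partition. Theorem IV.1 gives a scanner on which it is an equality.
2. **The optimal rate.** Theorem II.4 concerns linear schemes that converge on all well-posed least-squares problems. It determines their best worst-case exponent, up to replacing $N$ by $N-1$. For $\kappa\ge4$ this exponent has order $1/\sqrt{N\kappa}$, compared with $1/\sqrt\kappa$ for unrestricted methods. For scalar coefficients and $\kappa\geq36$, the same order is forced by nonnegative system matrices alone (Theorem II.5). MACE attains this order (Theorem II.6).
3. **PnP priors.** Theorem III.1 applies to MACE-PnP with a firmly non-expansive denoiser and a fixed start. With $m$ measurements, it resolves only $O(k^2m/N)$ orthogonal features in $k$ rounds.

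These results do not cover conjugate gradients, node-dependent metrics, or general coordinate-descent partial updates. Section IV-C discusses these restrictions.

Our starting point is that the MACE operator has the form of Grover's search iteration [13]: a local reflection composed with an inversion about the mean. We therefore borrow from quantum query complexity. Theorem III.1 adapts the hybrid argument of [14], and Theorems II.1 and IV.1 are analogues of Zalka's optimality theorem [15]. We also use the polynomial method [16], including its small-error [17] and trigonometric [18] forms. The use of potential theory to find convergence factors is classical [19].

## II. DISTRIBUTED CT RECONSTRUCTION WITH QUADRATIC COSTS

### A. Reconstruction Problem and MACE

Node $i$ holds a system matrix $A_i$ with $n$ columns, positive diagonal weights $\Lambda_i$, and data $y_i$. Its cost and Hessian are

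$$
f_i(x)=\tfrac12\|y_i-A_ix\|^2_{\Lambda_i},\qquad Q_i=A_i^t\Lambda_iA_i .
$$

Unless stated otherwise, the $A_i$ are arbitrary real matrices, so the $Q_i$ are arbitrary positive semidefinite matrices. We write $m$ for the total number of rows and $P_i$ for the orthogonal projection onto the range of $Q_i$.

A problem is *well posed* if $Q=\sum_iQ_i$ is positive definite. In that case $x^*$ denotes the minimizer of $\sum_if_i$. A problem is *noise-free with image* $x^\circ$ if $y_i=A_ix^\circ$ for all $i$. In that case $\nabla f_i(v)=Q_i(v-x^\circ)$.

The MACE agent at node $i$ is the proximal map

$$
F_i(v)=v-\sigma^2(I+\sigma^2Q_i)^{-1}\nabla f_i(v).\tag{1}
$$

We allow the limit $\sigma=\infty$, in which $F_i$ projects onto the minimizers of $f_i$. For a stack $\mathbf w=(w_1,\dots,w_N)$, let $\mathbf F$ apply $F_i$ to $w_i$, and let $\mathbf G$ replace every component by the average $\bar{\mathbf w}$. MACE is the iteration

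$$
\mathbf w^{(k+1)}=(1-\rho)\mathbf w^{(k)}+\rho(2\mathbf F-\mathbf I)(2\mathbf G-\mathbf I)\mathbf w^{(k)},\tag{2}
$$

with $\rho\in(0,1]$ and estimate $x^{(k)}=\bar{\mathbf w}^{(k)}$. Outside Section III we take $\mathbf w^{(0)}=0$.

### B. Linear Schemes

A *linear scheme* for $N$ nodes and $n$ pixels proceeds in rounds. In each round, node $i$ receives finitely many images $v$, and for each one it replies with

$$
\chi(Q_i)\nabla f_i(v).\tag{3}
$$

The function $\chi:[0,\infty)\to\mathbb R$ may differ from one request to the next. Every request $v$ is a sum of replies from completed rounds, each multiplied by an $n\times n$ matrix. So is the estimate $x^{(k)}$ formed after round $k$. In particular, $x^{(0)}$ and the first requests are zero.

The matrices and the functions $\chi$ are fixed in advance. We call the scheme *scalar* if all the matrices are multiples of the identity.

By (1), MACE is a scalar linear scheme. So are consensus ADMM and the splittings of [5]–[7], when started at zero, with each sequential stage counted as a round. The definition also permits unlimited memory, momentum, time-varying parameters, and filters designed for a particular scanner.

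We use two notions of stability.

- A scheme has *gain* $B\ge1$ at round $k$ if $\|x^{(k)}-x^\circ\|\le B\|x^\circ\|$ for all matrices $A_i,\Lambda_i$ and all images $x^\circ$, with noise-free data.
- A scheme is *universal* if $x^{(k)}\to x^*$ on every well-posed problem. No uniformity is required.

MACE is universal for finite $\sigma>0$ and $\rho<1$ [1]. It also has gain 1. Indeed, for noise-free data both reflections in (2) are non-expansive and fix $(x^\circ,\dots,x^\circ)$, so

$$
\|\bar{\mathbf w}^{(k)}-x^\circ\|^2+\frac1N\sum_i\|w_i^{(k)}-\bar{\mathbf w}^{(k)}\|^2\le\|x^\circ\|^2 .\tag{4}
$$

### C. A Lower Bound for Every Scanner

A node with few views sees only a small part of most images. We measure this by the angle

$$
\theta=\max_i\ \arcsin\frac{\|P_ix^\circ\|}{\|x^\circ\|}.
$$

**Theorem II.1.** *Let a linear scheme have gain $B$ at round $k$. On any noise-free problem with image $x^\circ\ne0$, its normalized error $\varepsilon=\|x^{(k)}-x^\circ\|/\|x^\circ\|$ satisfies*

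$$
2k\theta\ \ge\ \arcsin\frac1B-\arcsin\frac\varepsilon B .\tag{5}
$$

**Corollary II.2.** *Fix any scanner, weights and partition with at most $m/N$ measurements per node. Let $x^\circ$ be standard Gaussian, let the data be noise-free, and let $s>0$. With probability at least $1-(N+1)e^{-s^2/2}$, every linear scheme that has gain $B$ and normalized error $\varepsilon\le1$ at round $k$ satisfies*

$$
k\ \ge\ \frac{1-\varepsilon}{\pi B}\cdot\frac{\sqrt n-1-s}{\sqrt{m/N}+s}.
$$

*Proof.* See Appendix A for both statements. ∎

Inequality (4) persists when $\rho$ varies between rounds and $\sigma$ varies between rounds and nodes. Hence (5), with $B=1$, also applies to every adaptive rule for choosing these parameters in (2). To see this, run the rule on the given problem and then freeze the values it selected.

### D. The Optimal Linear Rate

We now drop the gain assumption and allow noisy data. Let $\mathcal C_\kappa$ be the class of problems with $\kappa^{-1}I\preceq Q\preceq I$. The individual $Q_i$ may be singular, as they are for sparse views. The *exponent* of a scheme on a class is

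$$
\inf_{\text{problems in the class}}\ \liminf_{k\to\infty}\ -\frac1k\log\|x^{(k)}-x^*\| .
$$

To state the optimal exponent, let $M\ge2$, $\kappa\ge2$ and $a=1/\kappa$, and define

$$
h_c(t)=\left|\frac{t-c}{(t-a)(t-1)(t-M)}\right|^{1/2}.
$$

**Lemma II.3.** *There is a unique $c\in(1,M)$ such that*

$$
\int_0^ah_c(t)\,dt=\int_1^ch_c(t)\,dt .\tag{6}
$$

*Denote the common value by $r(M,\kappa)$. Then $\gamma(\kappa)=\lim_{M\to\infty}\sqrt M\,r(M,\kappa)$ exists and is finite. Moreover,*

$$
\frac2{\sqrt{M\kappa}}\ \le\ r(M,\kappa)\ \le\ \frac2{\sqrt{M\kappa-1}}\left(1-\frac4{\pi\sqrt{\kappa-1}}\right)^{-1/2},\tag{7}
$$

*where the upper bound assumes $\kappa\ge3$.*

In particular, $r(M,\kappa)\le4/\sqrt{M\kappa-1}$ for $\kappa\ge4$, and $\gamma(\kappa)\sim2/\sqrt\kappa$ as $\kappa\to\infty$.

**Theorem II.4.** *Let $n\ge N\ge3$ and $\kappa\ge2$. Let $r_{\rm opt}$ be the supremum of the exponents on $\mathcal C_\kappa$ of all universal linear schemes. Then*

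$$
r(N,\kappa)\ \le\ r_{\rm opt}\ \le\ r(N-1,\kappa).
$$

*Consequently, $r_{\rm opt}=(\gamma(\kappa)+o(1))/\sqrt N$ as $N\to\infty$ with $\kappa$ fixed.*

The scheme may be designed with knowledge of $N$ and $\kappa$, and it may be arbitrarily slow outside $\mathcal C_\kappa$. Merely converging there forces the factor $\sqrt N$ inside $\mathcal C_\kappa$.

The hard problems in this theorem have system matrices with entries of both signs. For scalar schemes, nonnegative matrices suffice at the cost of a constant factor.

**Theorem II.5.** *Let $n>N\ge2$ and $\kappa\ge36$. Call a problem elementary if it is well posed and noise-free, and every row of every $A_i$ is nonnegative with at most two nonzero entries. Suppose a scalar linear scheme converges on all elementary problems. Then its exponent on the elementary problems in $\mathcal C_\kappa$ is at most*

$$
r(N,\kappa/9)\le\frac{12}{\sqrt{N\kappa-9}}.
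$$

The schemes that approach $r(N,\kappa)$ in Theorem II.4 clip the spectrum of each $Q_i$, and we do not propose them for practical use. MACE comes close using proximal maps alone.

**Theorem II.6.** *Let $N,\kappa\ge2$ and $\ell=\sqrt{N\kappa/2}$. With $\sigma^2=\ell$ and $\rho=(2\ell+1)/(2\ell+2)$, MACE has exponent at least $\log\big(1+\sqrt{2/(N\kappa)}\big)$ on $\mathcal C_\kappa$.*

*Proof.* Lemma II.3 and Theorems II.4–II.6 are proved in Appendix B. ∎

Thus, as $N,\kappa\to\infty$ with $n\ge N$, no universal linear scheme improves the worst-case exponent of tuned MACE by more than a factor $\sqrt2+o(1)$.

## III. A LOWER BOUND WITH PLUG-AND-PLAY PRIORS

MACE-PnP replaces $\mathbf G$ in (2) by $\mathbf G_H(\mathbf w)=(H(\bar{\mathbf w}),\dots,H(\bar{\mathbf w}))$, where $H$ is a denoiser. Its estimate is $H(\bar{\mathbf w}^{(k)})$, which we write as $x^{(k)}(y)$ to show the dependence on the data. Let $A$ be the stack of the $A_i$. Adding a feature $d$ to the object changes the data from $y$ to $y+Ad$.

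We assume that $H$ is firmly non-expansive, which is the condition under which [1] proves convergence. It may be nonlinear, and it may be the proximal map of any closed proper convex prior.

**Theorem III.1.** *Let $H$ be firmly non-expansive. Fix $\sigma>0$, $\rho\in(0,1]$ and $\mathbf w^{(0)}$ independently of the data. For any scanner, weights, partition and data $y$, and any nonzero orthogonal images $d_1,\dots,d_D$, MACE-PnP with exact agents satisfies*

$$
\sum_{j=1}^D\frac{\|x^{(k)}(y+Ad_j)-x^{(k)}(y)\|^2}{\|d_j\|^2}\ \le\ \frac{4\rho^2k^2m}{N}.\tag{8}
$$

*Proof.* See Appendix C. ∎

Say that a feature is *resolved* if it changes the estimate by at least half its own norm. By (8), resolving $D$ orthogonal features takes

$$
k\ge\frac1{4\rho}\sqrt{\frac{ND}m}
$$

rounds. So the iteration count can stay constant only while $N=O(m/D)$.

This gives a necessary condition in the direction of the conjecture in [1]: linear speedup on a larger cluster requires a reconstruction that resolves fewer features. It does not conflict with the experiments there, where $N\le16$ and $m>n$.

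## IV. AN EXACTLY SOLVABLE SCANNER

### A. Equality in the Lower Bound

Let $q$ be prime and index the $n=q^2$ pixels by $\mathbb Z_q^2$. The finite Radon transform [20] has $q+1$ views, one for each direction. Each view sums the image along $q$ parallel lines. Let $N\ge2$ divide $q+1$, and split the views evenly among the nodes in any way.

The row space of a view consists of the images that are constant on its lines. Two nonparallel lines share exactly one pixel, so the zero-mean parts of these row spaces are mutually orthogonal. Their dimensions add up to $(q+1)(q-1)=n-1$. Hence

$$
P_i=\Pi_0+\Pi_i,\qquad \Pi_0+\Pi_1+\dots+\Pi_N=I,
$$

where $\Pi_0$ projects onto the constants and the $\Pi_i$ are mutually orthogonal projections.

Take $x^\circ$ to be a single bright pixel with its mean removed. The projections $\Pi_1,\dots,\Pi_N$ have equal rank and commute with translations, so they have equal constant diagonals. Therefore $\sin\theta=1/\sqrt N$.

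**Theorem IV.1.** *Let $B\ge1$. Run (2) with $\sigma=\infty$ and $\rho=1$, and output*

$$
x^{(k)}=\bar{\mathbf w}^{(k)}+\sqrt{\frac{B^2-1}{N-1}}\ \sum_{i=1}^N\Pi_i\big(w_i^{(k)}-\bar{\mathbf w}^{(k)}\big).\tag{9}
$$

*This linear scheme has gain $B$ at every round. On the problem above, it attains equality in (5) whenever $2k\theta\le\arcsin(1/B)$.*

*Proof.* See Appendix C. ∎

For $B=1$, the output (9) is the usual MACE average. So on this problem MACE is exactly optimal among linear schemes of gain 1, at every round $k\le\pi/(4\theta)$.

### B. Parallel Speedup

On this scanner $\prod_i(I-P_i)=0$, so one serial pass of $N$ local projections reconstructs the image exactly. If each round costs one local solve, a distributed scheme that uses $k$ rounds has speedup $N/k$ over that pass. For gain 1 and target error $\varepsilon<1$, (5) gives

$$
\text{Speedup}\ \le\ \frac{2N\arcsin(N^{-1/2})}{\arccos\varepsilon}.\tag{10}
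$$

This is about $(4/\pi)\sqrt N$ for large $N$ and small $\varepsilon$.

**Table I.** Bounds from (5) for $q=1279$, $B=1$ and $\varepsilon=0.01$.

| Nodes $N$ | 4 | 16 | 64 | 256 | 1280 |
|---|---|---|---|---|---|
| Rounds, at least | 2 | 4 | 7 | 13 | 28 |
| Speedup, at most | 2 | 4 | 9.2 | 19.7 | 45.8 |

### C. Scope of the Bounds

The coordinate-descent partial updates of [1] do not in general have the form (3). They cannot avoid (10) in the worst case, however. Let each node observe its own $n/N$ pixels directly, and let $x^\circ$ be constant. Then $\sin\theta=1/\sqrt N$. All the $Q_i$ are diagonal, so one coordinate pass evaluates each agent exactly, and one centralized pass solves the whole problem.

The bounds can be avoided by leaving the model. Chebyshev iteration gives up universality, and conjugate gradients uses data-dependent coefficients.

One can also give each node its own metric, in the spirit of component averaging [21]. On the scanner above, use $\Pi_i+\Pi_0/N+\eta I$, with $\eta>0$, both as the metric of the $i$th proximal map and as its weight in the average. With $\sigma=\infty$ and $\rho=1/2$, one round then returns $\frac{1+\eta}{1+N\eta}x^\circ$. Theorem II.1 shows that, at bounded gain, changing only the consensus step cannot reproduce this improvement.

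## APPENDIX A

We use an inequality of Duffin and Schaeffer [22]. If $\psi$ is entire of exponential type at most $\tau$, and is real with $|\psi|\le B$ on $\mathbb R$, then

$$
\psi'(s)^2+\tau^2\psi(s)^2\le\tau^2B^2\qquad(s\in\mathbb R).
$$

It follows that $\arcsin(\psi/B')$ is $\tau$-Lipschitz for every $B'>B$, and hence also for $B'=B$.

**Proof of Theorem II.1.** The claim is immediate if $k=0$. It is also immediate if $k\ge1$ and $\theta=\pi/2$. So assume $\theta<\pi/2$, and normalize $\|x^\circ\|=1$.

We rotate each node's system matrix until the node no longer sees the image. Let $\theta_i=\arcsin\|P_ix^\circ\|$. If $\theta_i=0$, put $R_i(s)=I$. Otherwise write

$$
x^\circ=\cos\theta_i\,u_i+\sin\theta_i\,u_i',
$$

with unit vectors $u_i\in\ker Q_i$ and $u_i'\in\operatorname{range}Q_i$. Let $R_i(s)$ rotate their plane by the angle $s\theta_i$, from $u_i$ toward $u_i'$, and fix its orthogonal complement. In both cases,

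$$
Q_iR_i(1)^tx^\circ=0.\tag{11}
$$

For real $s$, run the scheme on the noise-free problem with matrices $A_iR_i(s)^t$ and image $x^\circ$. The reply (3) becomes

$$
R_i(s)\,\chi(Q_i)Q_i\,R_i(s)^t\,(v-x^\circ).
$$

The entries of $R_i(s)$ are linear combinations of $1$ and $e^{\pm\mathrm i\theta_is}$. By induction, the entries of every reply in round $j$ are finite linear combinations of functions $e^{\mathrm i\lambda s}$ with $|\lambda|\le2j\theta$. Therefore

$$
\psi(s)=\langle x^\circ,\ x^\circ-x^{(k)}(s)\rangle
$$

extends to an entire function of exponential type at most $2k\theta$.

The gain assumption gives $|\psi|\le B$ on $\mathbb R$. At $s=0$ we have the original problem, so $\psi(0)\le\varepsilon$. At $s=1$, (11) shows that a zero request produces a zero reply. All requests and replies then vanish, so $\psi(1)=1$. The Lipschitz bound on $\arcsin(\psi/B)$ now gives (5). ∎

**Proof of Corollary II.2.** The derivative of $\arcsin$ is at least 1, and $\theta\le(\pi/2)\sin\theta$. So (5) implies

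$$
\pi Bk\sin\theta\ge1-\varepsilon .
$$

A 1-Lipschitz function of a standard Gaussian vector has variance at most 1. It exceeds its mean by $s$ with probability at most $e^{-s^2/2}$, and the same holds for the lower tail [23].

We have $\mathbb E\|P_ix^\circ\|\le\sqrt{m/N}$ and $\mathbb E\|x^\circ\|\ge\sqrt{n-1}\ge\sqrt n-1$. By a union bound, with the stated probability, $\|P_ix^\circ\|\le\sqrt{m/N}+s$ for all $i$ and $\|x^\circ\|\ge\sqrt n-1-s$. Substituting these bounds proves the claim. ∎

## APPENDIX B

**Proof of Lemma II.3.** Divide both sides of (6) by $\sqrt{c-1}$. The ratio $(c-t)/(c-1)$ decreases in $c$ for $t<1$ and increases in $c$ for $t>1$. So the left side is strictly decreasing in $c$ and the right side is increasing. Both are continuous on $(1,M]$, and the left side tends to infinity as $c\downarrow1$.

At $c=M$, the function $h_M(t)=|(t-a)(t-1)|^{-1/2}$ is symmetric about $(1+a)/2$. Hence

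$$
\int_0^ah_M=\int_1^{1+a}h_M<\int_1^Mh_M .
$$

This proves existence and uniqueness.

As $M\to\infty$, the function $\sqrt M h_c$ is $|(t-c)/((t-a)(t-1))|^{1/2}$ times a factor that tends to 1 uniformly on bounded sets. The limiting equation has the same monotonicity. Its normalized right side is at least $\int_1^{(1+c)/2}dt/(\sqrt2\,t)$, which is unbounded in $c$. So the limiting equation has a unique root. By strict monotonicity the roots for finite $M$ converge to it, and $\sqrt M\,r(M,\kappa)$ converges as well.

To prove (7), write $r=r(M,\kappa)$ and $X=(c-a)/(1-a)$. On $[0,a]$ we have $1\le(c-t)/(1-t)\le X$ and $M-a\le M-t\le M$. The left side of (6) therefore gives

$$
2\sqrt{\frac aM}\le r\le2\sqrt{\frac{aX}{M-a}}.\tag{12}
$$

On $[1,c]$ we have $(t-a)(M-t)\le(c-a)(M-a)$. The right side of (6) therefore gives

$$
r\ge\frac{\pi(c-1)}{2\sqrt{(c-a)(M-a)}}.
$$

Comparing this with (12) yields

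$$
1-\frac1X=\frac{c-1}{c-a}\le\frac4{\pi\sqrt{\kappa-1}}.
$$

For $\kappa\ge3$ the right side is less than 1. Substituting the resulting bound on $X$ into (12) proves (7). ∎

The next lemma identifies $r(M,\kappa)$ as the value of a polynomial extremal problem.

**Lemma B.1.** *Let $M,\kappa\ge2$, $a=1/\kappa$ and $r=r(M,\kappa)$.*

*(i) Let $p_k$ be polynomials of degree at most $k$ with $p_k(0)=1$. Suppose $\sup_k|p_k(t)|<\infty$ for each $t\in(0,M)$, and $\limsup_k k^{-1}\log|p_k(t)|\le-s$ for each $t\in[a,1]$. Then $s\le r$.*

*(ii) For every $\delta>0$ there is a real polynomial $p$, of some degree $d\ge1$, such that $p(0)=1$, $|p|<1$ on $(0,M]$, and $|p|\le e^{-(r-\delta)d}$ on $[a,1]$.*

*Proof.* Let $c$ solve (6), and put $E=[a,1]\cup[c,M]$. On $\mathbb C\setminus E$ define

$$
\Phi(z)=\frac1{\sqrt{(z-a)(z-1)}}\sqrt{\frac{z-c}{z-M}},
$$

where the first factor behaves like $1/z$ and the second tends to 1 at infinity. Then $\Phi=-h_c$ on $(-\infty,a)$ and $\Phi=h_c$ on $(1,c)$. On the interior of $E$, its boundary values are $-\mathrm ih_c$ from above and $+\mathrm ih_c$ from below.

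The endpoint singularities are at worst inverse square roots, so Cauchy's formula gives

$$
\Phi(z)=\int_E\frac{d\nu(t)}{z-t},\qquad d\nu=\frac{h_c(t)}\pi\,dt .
$$

Since $z\Phi(z)\to1$ at infinity, $\nu$ is a probability measure. Define

$$
U(z)=\int_E\log|1-z/t|\,d\nu(t).
$$

This function is continuous on $\mathbb C$, because the density of $\nu$ is in $L^{3/2}$. It is harmonic off $E$, equals $\log|z|+O(1)$ at infinity, and vanishes at 0.

The horizontal derivative of $U$ is $\operatorname{Re}\Phi$. Integrate it just above the real axis, pass to the limit by dominated convergence, and use (6). This gives

$$
U=-r\ \text{ on }[a,1],\qquad U\le0\ \text{ on }[1,c],\qquad U=0\ \text{ on }[c,M].\tag{13}
$$

*(i)* Let $\omega$ be harmonic measure at 0 for the complement of $E$ in the Riemann sphere. It has no atoms and gives positive mass to each of the two intervals [24, Ch. 4].

The function $k^{-1}\log|p_k|-U$ is upper semicontinuous on $\mathbb C$, subharmonic off $E$, and bounded above near infinity. It vanishes at 0. The maximum principle therefore gives

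$$
0\le\int_E\Big(\frac1k\log|p_k|-U\Big)\,d\omega .\tag{14}
$$

The closed sets $\{t\in[a,1]:\sup_k|p_k(t)|\le j\}$, for $j=1,2,\dots$, cover $[a,1]$. By Baire's theorem, one of them contains an interval. Chebyshev's bound on the growth of a polynomial outside an interval then gives $|p_k|\le jC^k$ on $E$, with $C$ independent of $k$.

So the integrands in (14) are uniformly bounded above. The reverse Fatou lemma and (13) yield $0\le(r-s)\,\omega([a,1])$. Hence $s\le r$.

*(ii)* Choose probability measures $\nu_b$, each consisting of $b$ equal atoms $t_1,\dots,t_b\in E$, that converge weakly to $\nu$. Put $g_b(t)=\prod_l(1-t/t_l)$.

For each $J$, the kernel $\max(\log|1-t/t'|,-J)$ is continuous on $[a,M]\times E$. Its integrals against $\nu_b$ therefore converge, uniformly in $t$, to its integral against $\nu$. By Dini's theorem, the latter decreases uniformly to $U$ as $J\to\infty$. So for every $\eta>0$ and all large $b$,

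$$
|g_b|\le e^{b(U+\eta)}\quad\text{on }[a,M].
$$

Set $p(t)=g_b(t)(1-t/M)^j$ with $j=\lceil2\eta bM/a\rceil$. Then $|p|\le e^{b(U-\eta)}$ on $[a,M]$. On $(0,a)$, every factor of $p$ lies in $(0,1)$. By (13), $|p|<1$ on $(0,M]$ and $|p|\le e^{-rb}$ on $[a,1]$.

The degree of $p$ is at most $b(1+2\eta M/a)+1$. Taking $\eta$ small and then $b$ large proves (ii). ∎

**Proof of Theorem II.4.** Write $e_0,\dots,e_{n-1}$ for the pixel basis.

*Step 1: no universal scheme exceeds $r(N-1,\kappa)$.* Let $\Pi$ project onto the span of $e_1,\dots,e_{N-1}$. In that span, choose unit vectors $s_1,\dots,s_N$ at the vertices of a regular simplex, so that

$$
\sum_is_i=0,\qquad\sum_is_is_i^t=\frac N{N-1}\Pi .
$$

Define

$$
u_i(\varphi)=\sin\varphi\ e_0+\cos\varphi\ s_i,\qquad Q_i(\varphi)=\frac{N-1}N\,u_i(\varphi)u_i(\varphi)^t .
$$

If $n>N$, add to $Q_1(\varphi)$ the projection $\Pi'$ onto the remaining pixels. Use noise-free data with image $e_0$. With $M=N-1$ and $t=M\sin^2\varphi$, we have

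$$
Q(\varphi)=t\,e_0e_0^t+(1-t/M)\,\Pi+\Pi'.
$$

The problem is well posed for $0<t<M$. It lies in $\mathcal C_\kappa$ for $1/\kappa\le t\le1$, because then $1-t/M\ge1/2\ge1/\kappa$.

The eigenvalues of $Q_i(\varphi)$ do not depend on $\varphi$. So for any $\chi$, the matrix $\chi(Q_i)Q_i$ is a constant multiple of $u_iu_i^t$ plus a constant matrix. Its entries are trigonometric polynomials of degree at most 1 in $2\varphi$. By induction on the rounds,

$$
\psi_k(\varphi)=1-\langle e_0,x^{(k)}(\varphi)\rangle
$$

is a trigonometric polynomial of degree at most $k$ in $2\varphi$. Its even part is a polynomial of degree at most $k$ in $\cos2\varphi$, and hence in $t$. Write

$$
p_k(t)=\tfrac12\big(\psi_k(\varphi)+\psi_k(-\varphi)\big).
$$

At $\varphi=0$ we have $Q_ie_0=0$ for all $i$. All replies then vanish, so $p_k(0)=1$. Universality gives $p_k(t)\to0$ for $0<t<M$.

If the scheme has exponent at least $s$ on $\mathcal C_\kappa$, then $\limsup_k k^{-1}\log|p_k(t)|\le-s$ on $[1/\kappa,1]$. Lemma B.1(i) gives $s\le r(N-1,\kappa)$.

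*Step 2: a scheme with exponent at least $r(N,\kappa)-\delta$.* Take $p$ from Lemma B.1(ii) with $M=N$, and write $p(t)=1-t\tilde p(t)$. Let $\chi(\lambda)=1/\max(1,\lambda)$, and split the full gradient into

$$
\tilde g(x)=\sum_i\chi(Q_i)\nabla f_i(x),\qquad\hat g(x)=\sum_i(I-\chi(Q_i))\nabla f_i(x).
$$

The linear parts of these maps are $\tilde Q=\sum_i\chi(Q_i)Q_i$ and $\hat Q=Q-\tilde Q\succeq0$. Each $\chi(Q_i)Q_i$ has norm at most 1 and the same kernel as $Q_i$. So $0\prec\tilde Q\preceq NI$ on every well-posed problem.

We use an iteration with two time scales, a standard device [25]. Start from $x_0=z_0=0$, let $\eta_j=1/(j+1)$, and set

$$
x_{j+1}=x_j-\tilde p(\tilde Q)\big(\tilde g(x_j)+z_j\big),\qquad z_{j+1}=(1-\eta_j)z_j+\eta_j\hat g(x_j).
$$

One round supplies $\tilde g(x_j)$ and $\hat g(x_j)$. Each further round supplies one product $\tilde Qv=\tilde g(v)-\tilde g(0)$. A step therefore takes $d=\deg p$ rounds of a linear scheme, whose estimate is the latest $x_j$.

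On $\mathcal C_\kappa$ we have $Q_i\preceq I$. Hence $\hat g=0$, $z_j=0$, and $x_{j+1}-x^*=p(Q)(x_j-x^*)$. So the exponent is at least $r(N,\kappa)-\delta$.

*Step 3: this scheme is universal.* Fix a well-posed problem, and put

$$
\zeta_j=z_j-\hat g(x^*),\qquad\xi_j=x_j-x^*+\tilde Q^{-1}\zeta_j .
$$

Using $\tilde g(x^*)+\hat g(x^*)=0$, we obtain

$$
\begin{aligned}
\zeta_{j+1}&=\zeta_j-\eta_j(I+\hat Q\tilde Q^{-1})\zeta_j+\eta_j\hat Q\xi_j,\\
\xi_{j+1}&=p(\tilde Q)\xi_j+\tilde Q^{-1}(\zeta_{j+1}-\zeta_j).
\end{aligned}
$$

In the norm $\|\zeta\|_*=\|\tilde Q^{-1/2}\zeta\|$, the matrix $I+\hat Q\tilde Q^{-1}$ is self-adjoint with eigenvalues at least 1. Hence there is a constant $C>0$, depending on the problem, such that for all large $j$,

$$
\begin{aligned}
\|\zeta_{j+1}\|_*&\le(1-\eta_j)\|\zeta_j\|_*+C\eta_j\|\xi_j\|,\\
\|\xi_{j+1}\|&\le\big(\|p(\tilde Q)\|+C\eta_j\big)\|\xi_j\|+C\eta_j\|\zeta_j\|_* .
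\end{aligned}
$$

Let $V_j=\|\xi_j\|+2C\|\zeta_j\|_*$. Since $\|p(\tilde Q)\|<1$, these inequalities give $V_{j+1}\le(1-\eta_j/2)V_j$ for all large $j$. Since $\sum_j\eta_j=\infty$, we have $V_j\to0$, and so $x_j\to x^*$. ∎

**Proof of Theorem II.5.** Give node $i$ two orthonormal rows, each with weight $1/3$:

$$
\sin\varphi\ e_0+\cos\varphi\ e_i\qquad\text{and}\qquad e_{i'},
$$

where $i'$ is the cyclic successor of $i$ in $\{1,\dots,N\}$. Give node 1 also the rows $e_j$ for $j>N$, with the same weight. Use noise-free data with image $e_0$, and put $t=N\sin^2\varphi$.

Let $0\le\varphi\le\pi/2$. On the span of $e_0$ and $N^{-1/2}\sum_{i=1}^Ne_i$, the matrix $3Q$ acts as

$$
\begin{pmatrix}t&\sqrt t\cos\varphi\\ \sqrt t\cos\varphi&1+\cos^2\varphi\end{pmatrix}.
$$

This block has determinant $t$ and trace at most $t+2$. The other eigenvalues of $3Q$ lie in $[1,2]$. So the problem is elementary for $t>0$. For $t\le1$, the spectrum of $Q$ lies in $[t/9,1]$. Thus the problem belongs to $\mathcal C_\kappa$ for $9/\kappa\le t\le1$.

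Each $3Q_i(\varphi)$ is a projection. As in Step 1, $\psi_k(\varphi)=1-\langle e_0,x^{(k)}(\varphi)\rangle$ has degree at most $k$ in $2\varphi$, and $\psi_k(0)=1$.

Let $J=I-2e_0e_0^t$, so that $Q_i(-\varphi)=JQ_i(\varphi)J$. A scalar scheme commutes with orthogonal changes of basis and is linear in the image. Hence $x^{(k)}(-\varphi)=-Jx^{(k)}(\varphi)$, and $\psi_k$ is even.

So $\psi_k$ is itself a polynomial of degree at most $k$ in $t$, and only angles in $[0,\pi/2]$ are needed. Lemma B.1(i), with $M=N$ and $\kappa/9$ in place of $\kappa$, proves the claim. ∎

**Proof of Theorem II.6.** Let $\mathbf S=\ell\operatorname{diag}(Q_1,\dots,Q_N)$. Then $0\preceq\mathbf S\preceq\ell\mathbf I$. On the range of $\mathbf G$,

$$
\langle\mathbf x,\mathbf S\mathbf x\rangle\ge\frac\ell{N\kappa}\|\mathbf x\|^2=\frac1{2\ell}\|\mathbf x\|^2.\tag{15}
$$

The linear part of (2) is $(1-\rho)\mathbf I+\rho\mathbf T$, where $\mathbf T=(2(\mathbf I+\mathbf S)^{-1}-\mathbf I)(2\mathbf G-\mathbf I)$.

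Let $\mathbf T\mathbf w=\lambda\mathbf w$ with complex $\mathbf w\ne0$ and $\lambda\ne-1$. Put $\mathbf x=(\mathbf I+\mathbf S)^{-1}(2\mathbf G-\mathbf I)\mathbf w$. Use subscripts 1 and 2 for components in the range and the kernel of $\mathbf G$. Then

$$
2\mathbf x=(1+\lambda)\mathbf w_1-(1-\lambda)\mathbf w_2,\qquad2\mathbf S\mathbf x=(1-\lambda)\mathbf w_1-(1+\lambda)\mathbf w_2 .
$$

If $\lambda=1$, then $\mathbf S\mathbf w_1=-\mathbf w_2$, and (15) forces $\mathbf w=0$. So $\xi=(1-\lambda)/(1+\lambda)$ is nonzero, $\mathbf x\neq0$, and

$$
\mathbf S\mathbf x=\xi\mathbf x_1+\xi^{-1}\mathbf x_2.\tag{16}
$$

Normalize $\|\mathbf x\|=1$ and put $\tau=\|\mathbf x_1\|^2$. Then

$$
h:=\langle\mathbf x,\mathbf S\mathbf x\rangle=\xi\tau+(1-\tau)/\xi\ \ge\ 0 .
$$

*Suppose $\xi$ is not real.* Taking imaginary parts gives $\tau=1/(1+|\xi|^2)$, and so $h=2\operatorname{Re}\xi/(1+|\xi|^2)$. By (16), $1=\|\mathbf S\mathbf x\|^2\le\ell h$. Therefore

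$$
|\lambda|^2=\frac{1-h}{1+h}\le\frac{\ell-1}{\ell+1}\le\Big(\frac{2\ell-1}{2\ell+1}\Big)^2 .
$$

*Suppose $\xi$ is real.* Then $h\ge0$ gives $\xi>0$. Pair (16) with $\mathbf x_1-\mathbf x_2$ and take real parts. With (15) and $\mathbf S\preceq\ell\mathbf I$, this gives

$$
\Big(\frac1{2\ell}-\xi\Big)\tau+\Big(\frac1\xi-\ell\Big)(1-\tau)\le0 .
$$

Both coefficients would be positive if $\xi<1/(2\ell)$. Hence $\xi\ge1/(2\ell)$, which means $-1<\lambda\le(2\ell-1)/(2\ell+1)$.

In both cases, and also for $\lambda=-1$, the stated value of $\rho$ gives $|1-\rho+\rho\lambda|\le\ell/(\ell+1)$. So the exponent is at least $\log(1+1/\ell)$. ∎

## APPENDIX C

**Proof of Theorem III.1.** Let primes denote the run with data $y+Ad$. By (1),

$$
F_i'(v)-F_i(v)=(I+\sigma^2Q_i)^{-1}\sigma^2Q_id .
$$

The norm of this difference is at most $\|P_id\|$, for every $v$ and $\sigma$.

The map $(2\mathbf F-\mathbf I)(2\mathbf G_H-\mathbf I)$ is non-expansive when $H$ is firmly non-expansive [1, Lemma III.2]. So $\Delta_k=\|\mathbf w'^{(k)}-\mathbf w^{(k)}\|$ satisfies

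$$
\Delta_0=0,\qquad\Delta_{k+1}\le\Delta_k+2\rho\Big(\sum_i\|P_id\|^2\Big)^{1/2}.
$$

Since $H$ is non-expansive,

$$
\|x^{(k)}(y+Ad)-x^{(k)}(y)\|^2\le\frac{\Delta_k^2}N\le\frac{4\rho^2k^2}N\sum_i\|P_id\|^2 .
$$

Apply this to each $d_j$, divide by $\|d_j\|^2$, and sum. By orthogonality, $\sum_j\|P_id_j\|^2/\|d_j\|^2\le\operatorname{rank}P_i$. These ranks add up to at most $m$, which proves (8). ∎

**Proof of Theorem IV.1.** We first bound the gain. Consider an arbitrary noise-free problem, with the matrices $\Pi_i$ in (9) held fixed. Put $d_i=w_i^{(k)}-\bar{\mathbf w}^{(k)}$.

Since $d_i=-\sum_{j\ne i}d_j$, the Cauchy–Schwarz inequality gives

$$
N\|\Pi_id_i\|^2\le(N-1)\sum_j\|\Pi_id_j\|^2.
$$

Summing over $i$ and using the orthogonality of the $\Pi_i$, we obtain

$$
\frac1{N-1}\Big\|\sum_i\Pi_id_i\Big\|^2\le\frac1N\sum_j\|d_j\|^2 .
$$

Therefore, by Cauchy–Schwarz and (4),

$$
\|x^{(k)}-x^\circ\|\le\|\bar{\mathbf w}^{(k)}-x^\circ\|+\sqrt{B^2-1}\,\Big(\frac1N\sum_j\|d_j\|^2\Big)^{1/2}\le B\|x^\circ\| .
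$$

Now consider the problem of Section IV-A. Define stacks $\boldsymbol\alpha$ and $\boldsymbol\beta$ by

$$
\alpha_i=x^\circ,\qquad\beta_i=\frac{N\Pi_ix^\circ-x^\circ}{\sqrt{N-1}} .
$$

Then $\mathbf G\boldsymbol\alpha=\boldsymbol\alpha$ and $\mathbf G\boldsymbol\beta=0$. With $\mathbf P=\operatorname{diag}(P_1,\dots,P_N)$ and $\sin\theta=1/\sqrt N$, we have

$$
\mathbf P\boldsymbol\alpha=\sin\theta\,(\sin\theta\,\boldsymbol\alpha+\cos\theta\,\boldsymbol\beta),\qquad\mathbf P\boldsymbol\beta=\cos\theta\,(\sin\theta\,\boldsymbol\alpha+\cos\theta\,\boldsymbol\beta).
$$

Each round multiplies the error $\boldsymbol\alpha-\mathbf w^{(k)}$ by $(\mathbf I-2\mathbf P)(2\mathbf G-\mathbf I)$. This map is the rotation

$$
\boldsymbol\alpha\mapsto\cos2\theta\,\boldsymbol\alpha-\sin2\theta\,\boldsymbol\beta,\qquad\boldsymbol\beta\mapsto\sin2\theta\,\boldsymbol\alpha+\cos2\theta\,\boldsymbol\beta .
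$$

Hence $\mathbf w^{(k)}=(1-\cos2k\theta)\,\boldsymbol\alpha+\sin(2k\theta)\,\boldsymbol\beta$. Since $\sum_i\Pi_i\beta_i=\sqrt{N-1}\,x^\circ$, equation (9) gives

$$
x^\circ-x^{(k)}=\big(\cos2k\theta-\sqrt{B^2-1}\,\sin2k\theta\big)x^\circ=B\sin\Big(\arcsin\frac1B-2k\theta\Big)x^\circ .
$$

For $2k\theta\le\arcsin(1/B)$, this is equality in (5). ∎
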